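\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}

\title{A Short Proof of Asymptotic Normality for the\\ Constrained Weighted Bayesian Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rosen and Xu that the constrained weighted Bayesian bootstrap is asymptotically normal along almost every data sequence. The score and the constraint are merged into one unconstrained estimating function whose mean Jacobian is minus the identity. The bootstrap sample and the centering estimator solve its weighted and unweighted equations up to negligible errors, so the theorem follows from the fundamental theorem of calculus and Lindeberg's central limit theorem. No fixed-point theorem, third derivative, block matrix inverse or earlier bootstrap result is used. Two examples show that the theorem must be read as its original proof reads it: the convergence is in distribution, and the sample is a consistent solution of the Lagrange equations.
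\end{abstract}

\section{Introduction}\label{sec:intro}

When a parameter is known to satisfy a system of equations, optimizing over the feasible set is often much easier than sampling from it. Random weighting uses this to quantify uncertainty. The terms of the log-likelihood are given random weights, the constrained problem is solved again, and the spread of the solutions stands in for that of a posterior distribution. The justification is a limit theorem for these solutions, conditional on the data.

Without constraints, the theory is well developed. The weighted likelihood bootstrap of \citet{nr94} was shown to be conditionally asymptotically normal by \citet{newton91}. \citet{lyddon19} cover general losses, \citet{cb05} treat randomly weighted estimating equations, and prior terms are added by \citet{npx21} and \citet{pompe21}. With constraints but without weights, the basic reference is \citet{as58}, who establish existence and asymptotic normality of the restricted maximum likelihood estimator.

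\citet{rx26} join these two lines of work in the constrained weighted Bayesian bootstrap (CWBB). Theirs is the only proof of its limit theorem that we know. It first produces a consistent solution from Brouwer's theorem, after bounding several Taylor remainders. It then expands the score and the constraint again, and inverts a random block matrix to solve for the parameter and the Lagrange multiplier together. The argument uses seven lemmas, five of them quoted, and part of a further proof from \citet{newton91}.

In this work, existence comes from maximizing over a compact set, and the limit law comes from a single estimating function. The only lemma is the classical uniform strong law, whose proof we include. The ingredients have clear precedents. Locating a maximum inside a small ball and linearizing an estimating equation are in the tradition of \citet{cramer46}; see \citet[Chapter 5]{vdv98}. Treating data and weights as independent pairs is standard in perturbation resampling \citep{jyw01}. Our estimating function is a closed-form variant of the multiplier-free equation in Lemma 1 of \citet{as58} and Lemma 7 of \citet{rx26}. It is also related to constrained scoring \citep{osborne00} and to the efficient update of \citet{ks16}. Rosen and Xu use the multiplier-free equation for existence and return to the multipliers for the limit law. Our observation is that existence does not need this equation, while the limit law follows from it almost at once.

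\section{Methods}\label{sec:methods}

Let $X_1,X_2,\ldots$ be independent with density $f_{\theta_0}$, where $\theta_0\in\Theta\subset\R^p$. Write $\ell_\theta=\log f_\theta$ and $s_\theta=\nabla\ell_\theta$. All derivatives are in $\theta$, and $\nabla$ of a vector denotes its Jacobian. The feasible set is $\tilde\Theta=\{\theta\in\Theta: h(\theta)=0\}$, where $h$ takes values in $\R^r$ and has Jacobian $D_h$. Given a prior $\pi$, CWBB draws $w_n\sim n\times\mathrm{Dirichlet}(1,\ldots,1)$ and maximizes
\begin{equation*}
L_n(\theta)=\sum_{i=1}^n w_{n,i}\,\ell_\theta(X_i)+\log\pi(\theta)
\end{equation*}
over $\tilde\Theta$. The Lagrange equations of this problem are
\begin{equation}\label{eqn:lagrange}
\sum_{i=1}^n w_{n,i}\,s_\theta(X_i)+\nabla\log\pi(\theta)+D_h^\top(\theta)\lambda=0,\qquad h(\theta)=0.
\end{equation}

Let $J$ be the Fisher information at $\theta_0$ and let $D=D_h(\theta_0)$. As in \citet{rx26}, put
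\begin{equation*}
U(\theta)=D_h^\top(\theta)\{DJ^{-1}D_h^\top(\theta)\}^{-1}DJ^{-1}
\end{equation*}
for $\theta$ near $\theta_0$. We also set
\begin{equation*}
P(\theta)=J^{-1}\{I-U(\theta)\},\qquad \Sigma=P(\theta_0),\qquad K=J^{-1}D^\top(DJ^{-1}D^\top)^{-1}.
\end{equation*}
The proof is built on the $\R^p$-valued function
\begin{equation}\label{eqn:psi}
\psi_\theta(x)=P(\theta)s_\theta(x)-Kh(\theta).
\end{equation}
The factor $P(\theta)$ removes the multiplier from \eqref{eqn:lagrange}, at the cost of $r$ of the $p$ score equations. The term $Kh(\theta)$ puts the $r$ constraints in their place.

\paragraph{Illustrative example} Let $X_i\sim N(\theta,I_2)$ with a standard normal prior, $h(\theta)=(\|\theta\|^2-1)/2$ and $\theta_0=(1,0)$. For $\theta=(a,b)$ and $x=(u,v)$,
\begin{equation*}
\psi_\theta(x)=\Big(\frac{1-a^2-b^2}{2},\ v-\frac{b}{a}\,u\Big).
\end{equation*}
The first coordinate vanishes when $\theta$ is on the circle, and the second when $x$ is parallel to $\theta$. At $x=\E X=(1,0)$ and $\theta=\theta_0$, the Jacobian is $-I$.

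\section{Theory}\label{sec:theory}

Throughout, we assume Conditions \ref{cond:lik}--\ref{cond:prior} of the Supplementary Material, which contains the proofs. These conditions are implied by those of \citet{rx26}. The first two results correspond to their Theorems 1 and 2.

\begin{theorem}\label{thm:one}
There is a closed ball $B$ centered at $\theta_0$ with the following property. The maximum of $L_n$ over $B\cap\tilde\Theta$ is attained. If $\check\theta_n$ attains it with conditional probability tending to one almost surely, then there are multipliers $\check\lambda_n$ such that, for every $\delta>0$,
\begin{equation}\label{eqn:consistent}
\pr\big\{(\check\theta_n,\check\lambda_n)\text{ solves \eqref{eqn:lagrange} and }\|\check\theta_n-\theta_0\|<\delta\mid X_{1:n}\big\}\to1\quad a.s.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:two}
Let $\hat\theta_n$ be an estimator with $\hat\theta_n\to\theta_0$ almost surely, $h(\hat\theta_n)=0$, and
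\begin{equation}\label{eqn:center}
n^{-1/2}\{I-U(\hat\theta_n)\}\sum_{i=1}^n s_{\hat\theta_n}(X_i)\to0\quad a.s.
\end{equation}
Let $\check\theta_n$ be any sequence satisfying \eqref{eqn:consistent}. Then, for almost every data sequence,
\begin{equation}\label{eqn:limit}
n^{1/2}(\check\theta_n-\hat\theta_n)\mid X_{1:n}\ \Rightarrow\ Z\sim N\big[0,\,J^{-1}\{I-U(\theta_0)\}\big].
\end{equation}
\end{theorem}

Here $\Rightarrow$ is convergence in distribution. Thus the conditional probability of each Borel set $A$ with $\pr(Z\in\partial A)=0$ converges to $\pr(Z\in A)$.

The wording of Theorem \ref{thm:two} differs from that of \citet{rx26} in two places. They state the limit for every Borel set, whereas their proof concludes with convergence in distribution. They also take $\check\theta_n$ to be the output of the algorithm, which their proof identifies with the consistent solution in their Theorem 1. Theorem \ref{thm:two} is therefore the full statement addressed by their argument. Neither literal reading can be proved.

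\begin{proposition}\label{prop:examples}
Each of the following occurs in a model satisfying all the conditions of \citet{rx26}, with $\check\theta_n$ a global maximizer of $L_n$ over $\tilde\Theta$.
\begin{enumerate}
\item[(a)] The hypotheses of Theorem \ref{thm:two} hold, but there is a Borel set $A$ with $\pr(Z\in A)=1$ and $\pr\{n^{1/2}(\check\theta_n-\hat\theta_n)\in A\mid X_{1:n}\}=0$ almost surely for all $n\ge2$.
\item[(b)] For every $n$, $\pr(\|\check\theta_n-\theta_0\|>1)\ge1/2$. Hence \eqref{eqn:limit} fails for every strongly consistent $\hat\theta_n$.
\end{enumerate}
\end{proposition}

The two theorems determine exactly when global maximizers have the normal limit.

\begin{corollary}\label{cor:global}
Let $\check\theta_n$ maximize $L_n$ over $\tilde\Theta$, and let $\hat\theta_n$ be as in Theorem \ref{thm:two}. Then \eqref{eqn:limit} holds if and only if $\pr(\check\theta_n\in B\mid X_{1:n})\to1$ almost surely. In particular, it holds when $\tilde\Theta$ is convex and $L_n$ is concave on it.
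\end{corollary}

\section{Discussion}

The simplification comes from letting $P(\theta)$ move with $\theta$. The multiplier then cancels exactly, and \eqref{eqn:center} says precisely that $n^{-1/2}\sum_i\psi_{\hat\theta_n}(X_i)\to0$. We never meet the unprojected sum $n^{-1/2}\sum_i s_{\hat\theta_n}(X_i)$, which need not be bounded along a data sequence. In the illustrative example its norm is $n^{1/2}\big|\|\bar X_n\|-1\big|$, and this is almost surely unbounded by the law of the iterated logarithm. Replacing a matrix by its limit in front of that sum, as in the last step of Lemma 8 of \citet{rx26}, calls for a rate of convergence. Our proof has no such step.

The proofs of the theorems apply unchanged to normalized independent, identically distributed positive weights with mean and variance one. They concern equality constraints only. For unconstrained models, \citet{pompe21} obtains convergence in total variation under stronger smoothness assumptions. Proposition \ref{prop:examples}(a) shows that an analogue for curved constraints would need a different formulation, for instance in local coordinates on $\tilde\Theta$.

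\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proof of Main Results}

\subsection{Proof Preliminaries}

Expectations are taken under $\theta_0$. The following conditions hold on some closed ball $B_0\subset\Theta$ centered at $\theta_0$.

\begin{condition}[Likelihood]\label{cond:lik}
For almost every $x$, the map $\theta\mapsto\ell_\theta(x)$ is twice continuously differentiable on $B_0$, and $\E\sup_{\theta\in B_0}\{\|s_\theta(X)\|^2+\|\nabla s_\theta(X)\|\}<\infty$. Moreover, $\E s_{\theta_0}=0$, and $J=\E s_{\theta_0}s_{\theta_0}^\top=-\E\nabla s_{\theta_0}$ is positive-definite.
\end{condition}

\begin{condition}[Constraint]\label{cond:h}
The function $h$ is twice continuously differentiable on $B_0$, $h(\theta_0)=0$, and $D$ has rank $r$.
\end{condition}

\begin{condition}[Prior]\label{cond:prior}
The function $\log\pi$ is continuously differentiable on $B_0$.
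\end{condition}

These follow from Conditions 2--9 of \citet{rx26}. The moment identities come from differentiating $\int f_\theta=1$ twice, which their Condition 6 permits. The only other item not assumed there directly is the envelope for $\|s_\theta\|^2$. Their Condition 6 gives an integrable envelope for its gradient $2(\nabla s_\theta)s_\theta$, and their Condition 7 gives $\E\|s_{\theta_0}\|^2<\infty$, so the mean value theorem supplies it.

Samples $\check\theta_n$ are measurable functions of $(X_{1:n},w_n)$, and our statements involve only their conditional law for each $n$. We may therefore take
\begin{equation*}
w_{n,i}=Y_i/\bar Y_n,\qquad \bar Y_n=n^{-1}(Y_1+\cdots+Y_n),
\end{equation*}
for one sequence of independent unit exponentials $Y_i$, independent of the data. Conditioning on $X_{1:n}$ amounts to fixing the data and integrating over the $Y_i$. By Fubini's theorem, an event of probability one for the pairs $(X_i,Y_i)$ has probability one for the $Y_i$ along almost every data sequence.

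\begin{lemma}[Uniform strong law; \citealp{jennrich69}]\label{lem:ulln}
Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed. Let $g_\theta(\xi)$ be measurable in $\xi$ and continuous in $\theta$ on a closed ball $B$, with $\E\sup_B\|g_\theta(\xi)\|<\infty$. Then $\E g_\theta(\xi)$ is continuous in $\theta$, and almost surely $n^{-1}\sum_{i\le n}g_\theta(\xi_i)\to\E g_\theta(\xi)$ uniformly on $B$.
\end{lemma}

\begin{proof}
Let $\omega_\delta(\xi)$ be the supremum of $\|g_\theta(\xi)-g_{\theta'}(\xi)\|$ over $\theta,\theta'\in B$ with $\|\theta-\theta'\|\le\delta$. By dominated convergence $\E\omega_\delta\to0$ as $\delta\to0$, which gives continuity. Apply the strong law to $\omega_\delta$ and at each point of a finite $\delta$-net of $B$. The uniform error then has limit superior at most $2\E\omega_\delta$ almost surely. Let $\delta\to0$ along a sequence.
\end{proof}

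We also use the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv98}. If $V_{n1},\ldots,V_{nn}$ are independent centered vectors with $\sum_i\operatorname{cov}V_{ni}\to\Sigma$, and $\sum_i\E\{\|V_{ni}\|^2\mathbf 1(\|V_{ni}\|>\eta)\}\to0$ for all $\eta>0$, then $\sum_iV_{ni}\Rightarrow N(0,\Sigma)$. The matrix $\Sigma$ may be singular.

\subsection{Proof of Proposition \ref{prop:examples}}

This subsection is not used in the proofs of the theorems. Both models are Gaussian with identity covariance and a smooth injective mean function whose Jacobian has full column rank. The priors and constraints are smooth and $D\neq0$, so the conditions of \citet{rx26} hold. Write $\tilde X_n=n^{-1}\sum_iw_{n,i}X_i$.

\begin{proof}
(a) In the illustrative example, the global maximizer is $\check\theta_n=\tilde X_n/\|\tilde X_n\|$, which satisfies \eqref{eqn:consistent} by the strong law. The estimator $\hat\theta_n=\bar X_n/\|\bar X_n\|$ is strongly consistent and makes the left side of \eqref{eqn:center} zero. Here $\Sigma=\operatorname{diag}(0,1)$, so $A=\{0\}\times\R$ has $\pr(Z\in A)=1$. If $\check\theta_n-\hat\theta_n\in A$, then $\check\theta_n$ is $\hat\theta_n$ or its reflection in the first axis. Hence $\sum_iY_iX_i$ lies on one of two lines determined by the data. For $n\ge2$ the data almost surely span $\R^2$, so this sum has a conditional density and the event has conditional probability zero.

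(b) In this part $\pi$ denotes the number. Take $\theta=(a,b)\in(-\pi,\pi)^2$ with a uniform prior, $h(\theta)=b$ and $\theta_0=0$. Let $f_\theta$ be the $N\{(\sin a,\sin2a,b),I_3\}$ density. The map $a\mapsto(\sin a,\sin2a)$ is a bijection from $(-\pi,\pi)$ onto a compact figure-eight curve, which is symmetric in both axes. A global maximizer $(\check a_n,0)$ corresponds to a point of this curve nearest to $v$, the vector of the first two coordinates of $\tilde X_n$.

Given the weights, $v$ is a centered isotropic normal vector, so $v_1v_2<0$ with probability $1/2$. On this event a nearest point lies in the closed quadrant containing $v$, since otherwise one of its reflections is closer. It is not the origin, because $v$ cannot be orthogonal to both tangents $(1,2)$ and $(-1,2)$ there. Thus $\check a_n\ne0$ and $2\sin^2\check a_n\cos\check a_n=\sin\check a_n\sin2\check a_n\le0$, which forces $|\check a_n|\ge\pi/2>1$. Finally, \eqref{eqn:limit} and bounded convergence would give $\pr(\|\check\theta_n-\theta_0\|>1)\to0$.
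\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
By continuity, choose $c>0$ and a closed ball $B\subset B_0$ centered at $\theta_0$ on which $-\E\nabla s_\theta\succeq3cI$ and $DJ^{-1}D_h^\top(\theta)$ is invertible. In particular, $D_h$ has rank $r$ on $B$. The set $B\cap\tilde\Theta$ is compact and contains $\theta_0$, so $L_n$ attains its maximum there, at a point that can be chosen measurably \citep[Lemma 2]{jennrich69}.

By Lemma \ref{lem:ulln}, almost surely $-n^{-1}\sum_iY_i\nabla s_\theta(X_i)\succeq2cI$ on $B$ for all large $n$. Taylor's theorem then gives, for all $\theta\in B$,
\begin{equation}\label{eqn:quadratic}
\frac{\bar Y_n}{n}\{L_n(\theta)-L_n(\theta_0)\}\le\epsilon_n\|\theta-\theta_0\|-c\|\theta-\theta_0\|^2,
\end{equation}
where, by the strong law,
\begin{equation*}
\epsilon_n=\Big\|\frac1n\sum_{i=1}^nY_is_{\theta_0}(X_i)\Big\|+\frac{\bar Y_n}{n}\max_B\|\nabla\log\pi\|\to0\quad a.s.
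\end{equation*}
At a maximizer over $B\cap\tilde\Theta$ the left side of \eqref{eqn:quadratic} is nonnegative, so every maximizer is within $\epsilon_n/c$ of $\theta_0$. For large $n$, every maximizer is therefore interior to $B$, and solves \eqref{eqn:lagrange} by the Lagrange multiplier rule. Fubini's theorem gives \eqref{eqn:consistent}.
\end{proof}

The same proof with $Y_i\equiv1$ and no prior shows that the restricted maximum likelihood estimator over $B$ is strongly consistent and eventually solves its Lagrange equations. Since $\{I-U(\theta)\}D_h^\top(\theta)=0$, it is a valid choice of $\hat\theta_n$ in Theorem \ref{thm:two}.

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
The definitions give $P(\theta)D_h^\top(\theta)=0$ and $\Sigma=J^{-1}-KDJ^{-1}$. The matrix $\Sigma$ is symmetric and $DK=I$, so
\begin{equation*}
\Sigma J+KD=I,\qquad D\Sigma=0,\qquad \Sigma J\Sigma=\Sigma.
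\end{equation*}
The functions $P$ and $h$ are continuously differentiable on $B$. By Condition \ref{cond:lik}, both $G(x)=\sup_B\|\psi_\theta(x)\|^2$ and $\sup_B\|\nabla\psi_\theta(x)\|$ are therefore integrable. When \eqref{eqn:psi} is differentiated at $\theta_0$, the derivatives of $P$ multiply $s_{\theta_0}$, which has mean zero. Hence
\begin{equation}\label{eqn:moments}
\E\nabla\psi_{\theta_0}=-\Sigma J-KD=-I,\qquad \E\psi_{\theta_0}\psi_{\theta_0}^\top=\Sigma J\Sigma=\Sigma.
\end{equation}

Put $\Psi_n(\theta)=n^{-1}\sum_iY_i\psi_\theta(X_i)$. By Lemma \ref{lem:ulln}, almost surely and uniformly on $B$,
\begin{equation}\label{eqn:uniform}
\nabla\Psi_n(\theta)\to\E\nabla\psi_\theta,\qquad \frac1n\sum_{i=1}^n\psi_\theta(X_i)\psi_\theta(X_i)^\top\to\E\psi_\theta\psi_\theta^\top,
\end{equation}
and both limits are continuous in $\theta$. The strong law also gives $G(X_n)/n\to0$, and so $\max_{i\le n}G(X_i)/n\to0$. Fix a data sequence along which these limits hold for almost all $(Y_i)$ and the hypotheses on $\hat\theta_n$ hold. Almost every data sequence qualifies. From now on only the $Y_i$ are random, and $n$ is large enough that $\hat\theta_n\in B$.

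\emph{The value at $\hat\theta_n$.} Let $a_{ni}=n^{-1/2}\psi_{\hat\theta_n}(X_i)$. By $h(\hat\theta_n)=0$ and \eqref{eqn:center}, $\sum_ia_{ni}\to0$. By \eqref{eqn:moments} and \eqref{eqn:uniform}, $\sum_ia_{ni}a_{ni}^\top\to\Sigma$. Also $m_n=\max_i\|a_{ni}\|\to0$, since $\|a_{ni}\|^2\le G(X_i)/n$. The Lindeberg sum for the vectors $(Y_i-1)a_{ni}$ is at most
\begin{equation*}
\Big(\sum_{i=1}^n\|a_{ni}\|^2\Big)\,\E\big\{(Y_1-1)^2\,\mathbf 1(m_n|Y_1-1|>\eta)\big\}\to0.
\end{equation*}
Consequently,
\begin{equation}\label{eqn:at-center}
n^{1/2}\Psi_n(\hat\theta_n)=\sum_{i=1}^n(Y_i-1)a_{ni}+\sum_{i=1}^na_{ni}\Rightarrow N(0,\Sigma).
\end{equation}

\emph{The value at $\check\theta_n$.} With probability tending to one, $\check\theta_n$ lies in $B$ and solves \eqref{eqn:lagrange}, so we may work on this event. Multiply the first equation of \eqref{eqn:lagrange} by $n^{-1/2}\bar Y_nP(\check\theta_n)$. The multiplier term vanishes and $h(\check\theta_n)=0$, leaving
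\begin{equation}\label{eqn:at-sample}
n^{1/2}\Psi_n(\check\theta_n)=-n^{-1/2}\bar Y_nP(\check\theta_n)\nabla\log\pi(\check\theta_n)\to0\quad\text{in probability.}
\end{equation}

\emph{The difference.} By the fundamental theorem of calculus,
\begin{equation*}
\Psi_n(\hat\theta_n)-\Psi_n(\check\theta_n)=A_n(\check\theta_n-\hat\theta_n),\qquad A_n=-\int_0^1\nabla\Psi_n\{\hat\theta_n+t(\check\theta_n-\hat\theta_n)\}\,dt.
\end{equation*}
Both ends of the segment tend to $\theta_0$ in probability, so \eqref{eqn:moments} and \eqref{eqn:uniform} give $A_n\to I$ in probability. In particular, $A_n$ is invertible with probability tending to one. Slutsky's lemma, with \eqref{eqn:at-center} and \eqref{eqn:at-sample}, now yields
\begin{equation*}
n^{1/2}(\check\theta_n-\hat\theta_n)=A_n^{-1}\big\{n^{1/2}\Psi_n(\hat\theta_n)-n^{1/2}\Psi_n(\check\theta_n)\big\}\Rightarrow N(0,\Sigma).\qedhere
\end{equation*}
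\end{proof}

\subsection{Proof of Corollary \ref{cor:global}}

\begin{proof}
A global maximizer that lies in $B$ also maximizes over $B\cap\tilde\Theta$, so sufficiency follows from Theorems \ref{thm:one} and \ref{thm:two}. Conversely, \eqref{eqn:limit} and $\hat\theta_n\to\theta_0$ imply $\check\theta_n\to\theta_0$ in conditional probability. In the concave case, the segment from $\theta_0$ to a global maximizer outside $B$ would meet $\partial B$ at a point where $L_n\ge L_n(\theta_0)$. Almost surely, \eqref{eqn:quadratic} rules this out for all large $n$.
\end{proof}

\end{document}
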